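\documentclass[a4paper,10pt]{article}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}
\allowdisplaybreaks
\numberwithin{equation}{section}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ball}{\mathbb{B}}
\newcommand{\Dq}{{}^{C}\!D^{q}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\DeclareMathOperator{\SOL}{SOL}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Existence and stability for Caputo boundary value problems with monotone variational constraints: the role of the dimension}
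\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\hrulefill

\noindent\textbf{Abstract}. For $1<q<2$ we study the inclusion $\Dq y\in A(y)+G(t,y)$ on $[0,T]$ with Dirichlet or integral boundary conditions. Here $A$ is a time-independent maximal monotone operator, and $G$ is a bounded upper Carath\'eodory mapping with compact convex values, such as a level set of a fuzzy mapping. We prove that in $\R^n$ the trajectories form a nonempty compact set for every $A$ and every $T$, provided the boundary values stay in a compact convex subset of the interior of the domain of $A$. No growth, coercivity or smallness condition is imposed on $A$. This is a fractional counterpart of the Barbu--Brezis existence theorem for $q=2$, and it holds although the Caputo Dirichlet operator is not monotone. It gives existence and upper semicontinuity for fuzzy fractional boundary value problems coupled to a monotone variational inequality through a constant matrix and its negative transpose, including problems with rigid obstacles. The rest of the second order theory depends on the dimension. For prescribed forcing and boundary values, the trajectory is unique and depends continuously on the variational inequality when $n=1$. For every $n\ge2$, uniqueness and lower semicontinuity can fail. In every infinite-dimensional Hilbert space, there is a Lipschitz and strongly monotone $A$ for which a Dirichlet problem has no solution.

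\noindent\hrulefill

\section{Introduction}

Fix $1<q<2$ and $J=[0,T]$. For a nonempty closed convex set $K\subset\R^m$, a continuous mapping $S:\R^m\to\R^m$ and a vector $p\in\R^m$, we write $\SOL(K,p+S)$ for the set of all $u\in K$ that satisfy the variational inequality (VI)
\begin{equation*}
\ip{p+S(u)}{v-u}\ge0,\quad\forall\,v\in K.
\end{equation*}
Wu, Zhang, Chen, Xiao, Wang and Yang \cite{W} introduced the fuzzy fractional differential variational inequality with integral boundary conditions (BFFDVI)
\begin{equation}\label{BFFDVI}
\left\{
\begin{array}{l}
\Dq y(t)\in\left[F_{(t,y(t))}\right]_\alpha+g(t,y(t))u(t),\quad a.e.\;t\in J,\\[2pt]
u(t)\in\SOL\left(K,Q(t,y(t))+S\right),\quad a.e.\;t\in J,\\[2pt]
y(0)=\int_0^Tc_1(s,y(s))\,ds,\quad y(T)=\int_0^Tc_2(s,y(s))\,ds.
\end{array}\right.
\end{equation}
Here $y(t)\in\R^n$, $\Dq$ is the Caputo derivative, and $[F_{(t,y)}]_\alpha$ is the $\alpha$-level set of a fuzzy mapping. Their existence theorem requires $g$ and $Q$ to be bounded and $S$ to be coercive, so that the constraint force $gu$ is bounded in advance. Their upper semicontinuity theorem requires a contraction condition, which for given Lipschitz constants restricts $T$. They leave lower semicontinuity for future work.

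These hypotheses exclude the basic constraints of mechanics. In an obstacle problem $Q$ is linear in $y$, $K$ is a cone, $S$ is constant, and no bound on the reaction is known in advance. What such problems offer instead is monotonicity. If $g=B$ is a matrix, $Q(t,y)=-B^\top y$ and $S$ is monotone, then the constraint force is a monotone function of the state. We are thus led to the problem
\begin{equation}\label{INC}
\left\{
\begin{array}{l}
\Dq y(t)\in A(y(t))+G(t,y(t)),\quad a.e.\;t\in J,\\[2pt]
y(0)=\int_0^Tc_1(s,y(s))\,ds,\quad y(T)=\int_0^Tc_2(s,y(s))\,ds,
\end{array}\right.
\end{equation}
with a maximal monotone operator $A$ and a bounded set-valued term $G$. We ask whether monotonicity can replace both the boundedness and the smallness of the constraint force.

For $q=2$ and prescribed data the answer is classical. By the theory begun in 1972 by Barbu \cite{Ba72} and Brezis \cite{Br72}, the problem $y''\in A(y)+f$, $y(0)=a$, $y(T)=b$ has exactly one solution in any Hilbert space, for all $T>0$, $f\in L^2$ and $a,b\in D(A)$; see \cite[Chapter V]{Ba76}. Hauer, He and Liu \cite{HHL} extended the half-line version to Bessel-type operators, and Akagi \cite{Ak} treated subdifferential flows of fractional order less than one. Differential variational inequalities were studied systematically by Pang and Stewart \cite{PS} in 2008. Fractional and fuzzy fractional versions followed in \cite{KLO} and \cite{W21}, and the link between passive systems and maximal monotone operators was developed in \cite{CS}. For orders between one and two, Stewart \cite{St} showed in 2014 that convolution complementarity problems, which are of initial value type, can have several solutions. In \cite{ACM}, a Riemann--Liouville boundary value problem is coupled to an evolution governed by maximal monotone operators. Existence results for Caputo boundary value problems commonly rest on growth or contraction conditions; see the survey \cite{ABH}.

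The second order theory uses the monotonicity of $-d^2/dt^2$ under Dirichlet conditions. The Riemann--Liouville operator shares this property \cite{ER}, but the Caputo operator does not. Its variational formulation uses different trial and test spaces \cite{JLPR}, and its Green's function changes sign. In fact, it is not monotone in any weighted $L^2$ space (Remark \ref{rem-weight}). To our knowledge, no existence theorem for (\ref{INC}) with a general maximal monotone $A$ was available. We prove the following, for every $q\in(1,2)$ and every $T>0$.
\begin{enumerate}[(a)]
\item In $\R^n$, problem (\ref{INC}) has a nonempty compact set of trajectories for every maximal monotone $A$. We assume that $G$ is bounded, upper Carath\'eodory and compact convex valued, and that the boundary values stay in a compact convex subset of $\inte D(A)$ (Theorem \ref{main}).
\item Consequently, under the corresponding hypotheses on $F$ and the boundary values, BFFDVI (\ref{BFFDVI}) with $g=B$ and $Q=-B^\top y$ is solvable for every monotone VI. Its trajectories depend upper semicontinuously on $K$ and $S$ (Theorems \ref{exist-VI} and \ref{usc}).
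\item If $n=1$, the boundary values are prescribed, and $F$ satisfies the Lipschitz bound of \cite[Theorem 3.1]{W}, then this dependence is also lower semicontinuous, with no smallness condition on the VI. For a prescribed forcing the trajectory is unique (Theorem \ref{lsc}). Both conclusions fail for every $n\ge2$, even when $K$ is compact and $S$ is Lipschitz and strongly monotone (Theorem \ref{no-lsc}).
\item In every infinite-dimensional Hilbert space, (a) fails for some Lipschitz and strongly monotone $A$, with $G=\{0\}$ and prescribed boundary values (Theorem \ref{no-exist}).
\end{enumerate}
Thus, below order two, the existence part of the Barbu--Brezis theorem (with bounded forcing and interior boundary values) holds exactly in finite dimensions, and the uniqueness part holds exactly in dimension one.

The main difficulty in (a) is to bound the unknown slope $c=y'(0)$. Testing the equation with $y''$, a classical device for $q=2$, requires a regular forcing, whereas a selection of $G$ is only measurable. We use the Brouwer degree to replace the forcing by a single pulse of bounded mass and of length about $1/|c|$, without changing $c$ or the boundary values. The pulse has energy of order $|c|^{3-q}$, and this is small compared with $|c|^2$ because $q>1$. The counterexamples come from a resonance with a monotone coefficient, which we detect through a violated Routh--Hurwitz inequality.

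Section 2 collects notation and tools. Existence is proved in Section 3 and stability in Section 4. Section 5 contains the examples and counterexamples, and Section 6 gives the conclusions.

\section{Preliminaries}

We write $|\cdot|$ for the norm of a Hilbert space, $\Ball(x,r)$ for a closed ball, and $\|\cdot\|$ for the essential supremum norm on $J$. We put $\sgn x=x/|x|$ and $\sgn0=0$. Upper and lower semicontinuity of set-valued mappings are abbreviated as u.s.c.\ and l.s.c.

For $\gamma>0$, let $k_\gamma(t)=t^{\gamma-1}/\Gamma(\gamma)$ for $t>0$ and $k_\gamma(t)=0$ for $t\le0$. If $\mu$ is an integrable function or a finite measure on $J$, we extend it by zero and set $I^\gamma\mu=k_\gamma*\mu$. Put $\omega=k_{2-q}$. Since $k_\gamma*k_\delta=k_{\gamma+\delta}$, we have
\[
I^q\omega(t)=t,\qquad I^q1(t)=k_{q+1}(t)\le t^q.
\]
The kernel $k_q$ is continuous and nondecreasing on $\R$. Hence $I^q$ maps nonnegative measures to nondecreasing functions, and bounded sets of measures to equicontinuous sets of functions. We use freely that a Volterra equation with kernel $k_q$ and a globally Lipschitz nonlinearity has a unique continuous solution on $J$, which depends continuously on parameters.

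\begin{definition}\label{def}
For a continuous $y$ and an integrable $h$, we write $\Dq y=h$ if there is a vector $c$ such that
\begin{equation*}
y(t)=y(0)+ct+I^qh(t)=y(0)+I^q(h+c\omega)(t),\quad t\in J.
\end{equation*}
Equivalently,
\begin{equation}\label{mild}
y(t)=\Big(1-\frac tT\Big)y(0)+\frac tT\,y(T)+I^qh(t)-\frac tT\,I^qh(T).
\end{equation}
A \emph{trajectory} of (\ref{INC}) is a continuous $y$ that satisfies the boundary conditions and $\Dq y=w+f$, where $w,f$ are integrable, $w(t)\in A(y(t))$ and $f(t)\in G(t,y(t))$ a.e. Solutions $(y,u)$ of (\ref{BFFDVI}), with $u$ integrable, are defined in the same way, and $y$ is again called a trajectory. By (\ref{mild}), these are the mild solutions of \cite[Definition 2.3]{W}.
\end{definition}

The first lemma is an integrated, one-sided form of the convexity inequality of C\'ordoba and C\'ordoba \cite{CC}.

\begin{lemma}\label{kato}
Let $\mu$ be a finite $\R^n$-valued measure on $J$, let $z=a+I^q\mu$, and let $\Phi\in C^1(\R^n)$ be convex. Then:
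\begin{enumerate}[(i)]
\item $\Phi(z)-I^q\ip{\nabla\Phi(z)}{\mu}$ is nondecreasing on $J$;
\item $\big(I^{2-q}[\Phi(z)-\Phi(a)]\big)''\ge\ip{\nabla\Phi(z)}{\mu}$ in the sense of distributions on $(0,T)$;
\item if $\mu=h\,dt$ and $x\in\R^n$, then $|z-x|-I^q\ip{\sgn(z-x)}{h}$ is nondecreasing on $J$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $v$ be smooth on $\R$ and constant near $-\infty$. Two integrations by parts give
\[
Lv(t):=(\omega*v'')(t)=\frac1{\Gamma(-q)}\int_0^\infty\big(v(t-s)-v(t)+sv'(t)\big)\,s^{-1-q}\,ds,
\]
where $\Gamma(-q)>0$. Moreover, $k_q*Lv=v-v(-\infty)$. Suppose first that $\Phi$ is smooth and $z=a+k_q*h$ with $h\in C_c^\infty(\R,\R^n)$. Then $Lz=h$, and by convexity
\[
L\Phi(z)(t)-\ip{\nabla\Phi(z(t))}{h(t)}
=\int_0^\infty\frac{\Phi(z(t-s))-\Phi(z(t))-\ip{\nabla\Phi(z(t))}{z(t-s)-z(t)}}{\Gamma(-q)\,s^{1+q}}\,ds\ge0.
\]
So $e=\Phi(z)-\Phi(a)-k_q*\ip{\nabla\Phi(z)}{h}$ is the convolution of $k_q$ with a nonnegative function. Therefore $e$ is nondecreasing and $\omega*e$ is convex.

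In general, we mollify $\mu$ and $\Phi$. The mollified measures have bounded mass and converge weakly$^*$, and the functions $z$ and $\nabla\Phi(z)$ converge locally uniformly. Hence the functions $e$ converge pointwise and locally boundedly, and both properties pass to the limit. This proves (i) and (ii). For (iii), apply (i) to $\Phi=(|\cdot-x|^2+\eta^2)^{1/2}$ and let $\eta\to0$.
\end{proof}

The second lemma quantifies the familiar positivity of the kernel $\omega$.

\begin{lemma}\label{pos}
There is $C_0=C_0(q,T)$ such that every $h\in L^1(J,\R^n)$ with $I^{2-q}|h|\in L^\infty(J)$ satisfies
\[
\max_{t\in J}\Big|\int_0^th\,ds\Big|^2\le C_0\int_0^T\ip{I^{2-q}h}{h}dt.
\]
\end{lemma}

\begin{proof}
Let $V(x)=\int_{-\infty}^xh\,ds$. We have $\omega(|t|)=\int_0^\infty(r-|t|)_+\,\omega''(r)\,dr$ for $t\ne0$, where $\omega''(r)=r^{-1-q}/\Gamma(-q)$. Also, $(r-|t-s|)_+$ is the measure of the set of $x$ with $t,s\in[x,x+r]$. The hypothesis on $|h|$ allows us to use Fubini's theorem, which gives
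\[
2\int_0^T\ip{I^{2-q}h}{h}dt=\iint\omega(|t-s|)\ip{h(t)}{h(s)}ds\,dt
=\frac1{\Gamma(-q)}\int_0^\infty\!\!\int_\R\frac{|V(x+r)-V(x)|^2}{r^{1+q}}\,dx\,dr.
\]
Up to a constant, this is the square of the $H^{q/2}$ seminorm of $V$. Since $q/2>1/2$, this seminorm controls the oscillation of $V$ on $J$ by the fractional Morrey inequality \cite[Section 8]{DPV}.
\end{proof}

We next recall some facts about a maximal monotone operator $A$ on $\R^n$; see \cite{Br73} and \cite[Chapter 12]{RW}. Its graph is closed and $\overline{D(A)}$ is convex. The resolvent $(I+\lambda A)^{-1}$ is everywhere defined and nonexpansive for $\lambda>0$. The Yosida approximation $A_\lambda$ is monotone and globally Lipschitz, and
\begin{equation}\label{yos}
A_\lambda(x)\in A(x-\lambda A_\lambda(x));\qquad |A_\lambda(x)|\le|w|\ \text{ and }\ A_\lambda(x+\lambda w)=w\quad\text{if }w\in A(x).
\end{equation}
We say that $A$ is \emph{bounded by $M$ on a set} if that set is contained in $D(A)$ and all values of $A$ on it have norm at most $M$. If $A$ is bounded by $M$ on $\Ball(x_0,r)$, then monotonicity between $x$ and $x_0+r\sgn w$ gives
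\begin{equation}\label{interior}
r|w|\le\ip{w}{x-x_0}+M(|x-x_0|+r)\qquad\text{whenever }w\in A(x).
\end{equation}
For maximal monotone operators, $A_j\to A$ means that each point of the graph of $A$ is a limit of points of the graphs of $A_j$. By (\ref{yos}), $A_\lambda\to A$ as $\lambda\to0$. The following fact is known (cf.\ \cite[Chapter 12]{RW}), and we include its short proof.

\begin{lemma}\label{locbd}
Let $A_j\to A$ and let $\Omega\subset\inte D(A)$ be compact. There are $r,M>0$ such that, for all large $j$, $A_j$ is bounded by $M$ on $\Omega+\Ball(0,r)$.
\end{lemma}

\begin{proof}
By compactness we may assume $\Omega=\{x\}$. Choose $r>0$ so that the $2n$ points $x\pm4r\sqrt n\,e_i$ lie in $D(A)$, and choose a point of the graph of $A$ over each of them. Let $A'$ be a monotone operator whose graph comes within distance $r$ of each of these $2n$ points. If $|z-x|\le r$ and $w\in A'(z)$, then one of the nearby points $(x',w')$ of the graph of $A'$ satisfies
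\[
2r|w|\le\ip{w}{x'-z}\le\ip{w'}{x'-z}.
\]
Hence $|w|\le M$, with $M$ independent of $A'$. For large $j$ this applies to $A_j$, and to $(A_j)_\lambda$ for all small $\lambda$. Letting $\lambda\to0$ in the first relation of (\ref{yos}) then shows that $z\in D(A_j)$.
\end{proof}

\begin{lemma}[Leray--Schauder alternative \cite{GD}]\label{LS}
Let $\Psi$ be a u.s.c.\ set-valued mapping of a Banach space into itself with nonempty compact convex values, which maps bounded sets to relatively compact sets. If $\{y:y\in\theta\Psi(y)\text{ for some }\theta\in(0,1)\}$ is bounded, then $\Psi$ has a fixed point.
\end{lemma}

\section{Existence results}

We make the following assumptions on (\ref{INC}).
\begin{enumerate}
\item[(H$_1$)] $A$ is maximal monotone on $\R^n$.
\item[(H$_2$)] $G$ has nonempty compact convex values, $G(\cdot,x)$ is measurable for every $x$, and $G(t,\cdot)$ is u.s.c.\ for a.e.\ $t$. A fixed ball contains $G(t,x)$ for a.e.\ $t$ and all $x$.
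\item[(H$_3$)] The functions $c_1,c_2:J\times\R^n\to\R^n$ are continuous, and $Tc_1,Tc_2$ take values in a compact convex set $\Omega$.
\item[(H$_4$)] $\Omega\subset\inte D(A)$.
\end{enumerate}

\begin{remark}\label{sel}
By (H$_3$), both boundary values always lie in $\Omega$. If $D(A)=\R^n$, then (H$_3$) and (H$_4$) only ask that $c_1,c_2$ be bounded and continuous. Dirichlet conditions correspond to constant $c_i$. Assumptions (A$_1$)--(A$_3$) of \cite{W} imply (H$_2$) for $G=[F]_\alpha$.

Under (H$_2$), the set $\mathbb S(y)$ of measurable selections of $G(\cdot,y(\cdot))$ is nonempty and convex for every continuous $y$. If $y_j\to y$ uniformly, $f_j\in\mathbb S(y_j)$ and $f_j\to f$ weakly in $L^1$, then $f\in\mathbb S(y)$. See \cite[Theorem 1.3.5 and Lemma 5.1.1]{KOZ}.
\end{remark}

We first freeze the forcing $f\in L^\infty(J,\R^n)$ and the boundary values $a,b$, and consider
\begin{equation}\label{P}
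y(t)=a+ct+I^q(w+f)(t),\qquad y(T)=b,\qquad w\in L^1(J,\R^n),\quad w(t)\in A(y(t))\ \ a.e.
\end{equation}
The unknowns are $y$, $w$ and $c$. We call the data \emph{$(r,M)$-admissible} if $A$ is maximal monotone and bounded by $M$ on $\Ball(a,r)\cup\Ball(b,r)$, and $|a|,|b|,\|f\|\le M$. In the next two lemmas, $C$ denotes constants that depend only on $q,T,r,M$.

\begin{lemma}\label{slope}
If the data are $(r,M)$-admissible, then every solution of (\ref{P}) satisfies $|c|\le C$.
\end{lemma}

\begin{proof}
Put $R=8\big(1+Mk_{q+1}(T)\big)/k_q(T/2)$. Choose $\tau_0\in(0,T/2]$, depending only on $q,T,r,M$, such that
\begin{equation}\label{tau0}
R\tau_0^{q-1}+3M\tau_0^q\le r/4,\qquad 9M\tau_0\le R.
\end{equation}
Set
\[
\tau=\min\Big\{\tau_0,\frac r{4(1+|c|)}\Big\},\qquad\varphi=\tau^{-1}\mathbf 1_{[0,\tau]}.
\]
For $\lambda>0$, $\theta\in[0,1]$ and $\kappa\in\Ball(0,R)$, let $z=z_{\theta,\kappa}$ be the continuous solution of
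\begin{equation}\label{hom}
z=I^q\big[\theta\big(A_\lambda(y+z)-w-f\big)+\kappa\varphi\big].
\end{equation}
It depends continuously on $(\theta,\kappa)$. The proof has three steps.

\medskip
{\bf Step 1.} We describe $y$ and $z$ on $[0,\tau]$.

As long as $y$ stays in $\Ball(a,r)$ and $t\le\tau$, we have $|w|\le M$, and so $|y(t)-a|\le|c|\tau+2M\tau^q\le r/2$. By continuity, $|y-a|\le r/2$ on all of $[0,\tau]$. Similarly, as long as $|z|\le r/2$ and $t\le\tau$, we have $|A_\lambda(y+z)|\le M$ by (\ref{yos}), and so
\begin{equation}\label{layer}
\Big|z(t)-\frac{k_{q+1}(t)}\tau\,\kappa\Big|\le3Mk_{q+1}(t).
\end{equation}
By (\ref{tau0}) this gives $|z(t)|\le r/4$. Hence (\ref{layer}) and $|A_\lambda(y+z)|\le M$ hold on all of $[0,\tau]$.

\medskip
{\bf Step 2.} We show that, for small $\lambda$, there is $\kappa\in\Ball(0,R)$ with $z_{1,\kappa}(T)=0$.

Let $|\kappa|=R$. By (\ref{tau0}) and (\ref{layer}), on $(0,\tau]$ we can write $z(t)=\tau^{-1}k_{q+1}(t)(\kappa+e(t))$ with $|e(t)|\le R/3$. Therefore
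\[
\ip{\kappa}{\sgn z}\ge\frac R2\ \text{ on }(0,\tau],\qquad |z|\ge\eta:=\frac{2R}{3\tau}k_{q+1}(\tau/2)\ \text{ on }[\tau/2,\tau].
\]
Take $\Phi(x)=(|x|^2+\eta^2)^{1/2}$. Then $\ip{\kappa}{\nabla\Phi(z)}$ is nonnegative on $[0,\tau]$ and at least $R/4$ on $[\tau/2,\tau]$. Consequently,
\begin{equation}\label{gain}
I^q\ip{\nabla\Phi(z)}{\kappa\varphi}(T)\ge\frac R8\,k_q(T/2)=1+Mk_{q+1}(T).
\end{equation}
Write $p=A_\lambda(y+z)$. Since $p\in A(y+z-\lambda p)$ and $w\in A(y)$, we have
\[
\ip{p-w}{z}\ge\lambda\ip{p-w}{p}\ge-\lambda|w|^2/4.
\]
The monotonicity of $A_\lambda$ and (\ref{yos}) also give $\ip{p-w}{z}\ge\ip{A_\lambda(y)-w}{z}\ge-2|w||z|$. Thus
\[
\ip{\nabla\Phi(z)}{p-w}\ge-\varepsilon_\lambda,\qquad\varepsilon_\lambda:=\min\Big\{2|w|,\frac{\lambda|w|^2}{4\eta}\Big\}.
\]
The function $\varepsilon_\lambda$ does not depend on $(\theta,\kappa)$, and it tends to zero in $L^1$ as $\lambda\to0$. Fix $\lambda$ with $I^q\varepsilon_\lambda(T)<1$. By Lemma \ref{kato}(i), (\ref{hom}) and (\ref{gain}),
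\[
\Phi(z(T))-\Phi(0)\ge1+Mk_{q+1}(T)-I^q\varepsilon_\lambda(T)-Mk_{q+1}(T)>0.
\]
So $z_{\theta,\kappa}(T)\ne0$ whenever $|\kappa|=R$ and $\theta\in[0,1]$. The mapping $\kappa\mapsto z_{0,\kappa}(T)$ is a positive multiple of the identity. By the homotopy invariance of the Brouwer degree, $\kappa\mapsto z_{1,\kappa}(T)$ has a zero in $\Ball(0,R)$.

\medskip
{\bf Step 3.} We estimate $c$.

For this zero $\kappa$, put $v=y+z_{1,\kappa}$, $p=A_\lambda(v)$ and $W=p+\kappa\varphi$. Adding (\ref{P}) and (\ref{hom}) yields
\[
v(t)=a+ct+I^qW(t),\qquad v(T)=b.
\]
As $W$ is bounded, $v\in C^1$ and $v'=c+I^{q-1}W$. Hence $p$ is Lipschitz on $J$, and $\ip{p'}{v'}\ge0$ a.e.\ because $A_\lambda$ is monotone. The function $W$, extended by zero to $t<0$, has bounded variation. It follows that $v'$ is absolutely continuous with $v''=k_{q-1}*dW$, that $I^{2-q}|v''|$ is bounded by the total variation of $W$, and that $I^{2-q}v''=W$ a.e.

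Let $N=\|v'-c\|$. By Lemma \ref{pos} and an integration by parts,
\[
C_0^{-1}N^2\le\int_0^T\ip{W}{v''}dt\le\ip{p(T)}{v'(T)}-\ip{p(0)}{c}+\tau^{-1}\ip{\kappa}{v'(\tau)-c}.
\]
Here $|p(0)|=|A_\lambda(a)|\le M$ and $|p(T)|=|A_\lambda(b)|\le M$. By Step 1, $|W|\le M+R/\tau\le2R/\tau$ on $[0,\tau]$, so $|v'(\tau)-c|\le2Rk_q(\tau)/\tau$. Therefore
\[
C_0^{-1}N^2\le M(N+2|c|)+\frac{2R^2}{\Gamma(q)}\,\tau^{q-3}.
\]
From $b-a=\int_0^Tv'\,dt$ we get $|c|\le N+2M/T$. Also $\tau^{-1}\le C(1+|c|)$. Hence $N^2\le C(1+N)^{3-q}$. Since $3-q<2$, both $N$ and $|c|$ are bounded by a constant that depends only on $q,T,r,M$.
\end{proof}

\begin{lemma}\label{bounds}
If the data are $(r,M)$-admissible, then every solution of (\ref{P}) satisfies $\|y\|+\|w\|_{L^1}\le C$.
\end{lemma}

\begin{proof}
We have $y=a+I^qh$ with $h=w+f+c\omega$. Monotonicity between $y(t)$ and $b$ gives $\ip{\sgn(y-b)}{h}\ge-2M-|c|\omega$. By Lemma \ref{kato}(iii), the function
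\[
|y(t)-b|+2Mk_{q+1}(t)+|c|t
\]
is nondecreasing. Comparing with its value at $T$ and using Lemma \ref{slope}, we obtain $|y(t)-b|\le C(T-t)$. This bounds $\|y\|$. It also shows that $|w|\le M$ a.e.\ on $[T-\delta,T]$, where $\delta\in(0,T)$ depends only on $q,T,r,M$.

Now apply Lemma \ref{kato}(i) with $\Phi=\frac12|\cdot-b|^2$, and use (\ref{interior}) with $x_0=b$:
\[
0\ge\Phi(b)-\Phi(a)\ge I^q\ip{y-b}{h}(T)\ge r\,I^q|w|(T)-C\ge r\,k_q(\delta)\int_0^{T-\delta}|w|\,dt-C.
\]
The bound on $\|w\|_{L^1}$ follows.
\end{proof}

A bound in $L^1$ would allow the reactions $w$ to concentrate in a limit. The next lemma shows that the limit has no singular part.

\begin{lemma}\label{closed}
Let $A_j\to A$, let $a_j,b_j$ lie in a compact set $\Omega\subset\inte D(A)$, and let $\{f_j\}$ be bounded in $L^\infty$. Let $y_j$ solve (\ref{P}) with data $(A_j,a_j,b_j,f_j)$. Then, along a subsequence, $y_j\to y$ uniformly, $f_j\to f$ weakly$^*$ in $L^\infty$, and $y$ solves (\ref{P}) with data $(A,y(0),y(T),f)$.
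\end{lemma}

\begin{proof}
{\bf Step 1.} We pass to the limit in the space of measures.

By Lemma \ref{locbd}, the data are $(r,M)$-admissible for large $j$, with fixed $r,M$. By Lemmas \ref{slope} and \ref{bounds}, the slopes are bounded and the reactions $w_j$ are bounded in $L^1$. Thus $\{y_j\}$ is bounded and equicontinuous. Along a subsequence, the slopes converge to some $c$, $y_j\to y$ uniformly, $f_j\to f$ weakly$^*$, and $w_j\,dt\to\mu$ weakly$^*$ as measures on $J$. With $a=y(0)$ we get
\[
y=a+I^q\big(\mu+(f+c\omega)\,dt\big).
\]
Write $\mu=w\,dt+\nu\sigma$, where $w\in L^1$, $\sigma\ge0$ is singular with respect to $dt$, and $|\nu|=1$ $\sigma$-a.e. By equicontinuity, $|w_j|\le M$ on fixed neighbourhoods of $0$ and $T$. Hence $\sigma$ is concentrated on $(0,T)$.

Let $p\in A(x)$, and choose $p_j\in A_j(x_j)$ with $(x_j,p_j)\to(x,p)$. The inequalities $\ip{y_j-x_j}{w_j-p_j}\ge0$ show in the limit that $\ip{y-x}{\mu-p\,dt}$ is a nonnegative measure. Its absolutely continuous and singular parts are then both nonnegative. Let $(x,p)$ run through a countable dense subset of the graph of $A$. By maximality, $w(t)\in A(y(t))$ a.e. In particular, $y$ takes values in $D=\overline{D(A)}$. Moreover, for $\sigma$-a.e.\ $t$,
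\begin{equation}\label{normal}
\ip{\nu(t)}{y(t)-x}\ge0,\quad\forall\,x\in D.
\end{equation}

{\bf Step 2.} We show that $\sigma=0$.

Choose $\delta>0$ with $\Ball(a,\delta)\subset D$, and put $\ell=\|y-a\|$. For $0<\varepsilon<1$, let $\pi_\varepsilon$ be the projection onto the closed convex set $D_\varepsilon=(1-\varepsilon)D+\varepsilon a$. The function $\Phi_\varepsilon=\dist(\cdot,D_\varepsilon)^2/(2\varepsilon)$ is convex and $C^1$, with $\nabla\Phi_\varepsilon(x)=(x-\pi_\varepsilon x)/\varepsilon$ and $\Phi_\varepsilon(a)=0$. Since $y(t)\in D$,
\[
0\le\Phi_\varepsilon(y)\le\varepsilon\ell^2/2,\qquad|\nabla\Phi_\varepsilon(y)|\le\ell.
\]
By convexity, $D_\varepsilon+\Ball(0,\varepsilon\delta)\subset D$. Taking $x=\pi_\varepsilon y(t)+\varepsilon\delta\nu(t)$ in (\ref{normal}) gives $\ip{\nabla\Phi_\varepsilon(y)}{\nu}\ge\delta$ $\sigma$-a.e. Lemma \ref{kato}(ii) now yields
\[
\big(I^{2-q}\Phi_\varepsilon(y)\big)''\ge\delta\sigma-\ell\,|w+f+c\omega|\,dt\quad\text{on }(0,T).
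\]
As $\varepsilon\to0$, the left side tends to zero in the sense of distributions. So $\delta\sigma\le\ell|w+f+c\omega|\,dt$. Since $\sigma$ is singular, $\sigma=0$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{main}
Let $1<q<2$ and $T>0$, and assume (H$_1$)--(H$_4$). Then the set of trajectories of (\ref{INC}) is nonempty and compact in $C(J,\R^n)$.
\end{theorem}

\begin{proof}
Fix $\lambda>0$. For $y\in C(J,\R^n)$, let $\Psi(y)$ be the set of functions
\[
t\mapsto\Big(1-\frac tT\Big)\int_0^Tc_1(s,y(s))\,ds+\frac tT\int_0^Tc_2(s,y(s))\,ds+I^qh(t)-\frac tT\,I^qh(T),
\]
where $h=A_\lambda(y)+f$ and $f\in\mathbb S(y)$. By Remark \ref{sel}, $\Psi$ has nonempty convex values and a closed graph. By the Arzel\`a--Ascoli theorem, it maps bounded sets to relatively compact sets. Hence it is u.s.c.\ with compact values.

If $y\in\theta\Psi(y)$ with $0<\theta<1$, then $y$ solves (\ref{P}) with data $(\theta A_\lambda,\theta a,\theta b,\theta f)$, where $a,b\in\Omega$ and $f\in\mathbb S(y)$. Since $A_\lambda$ is bounded on bounded sets, these data are $(1,M_\lambda)$-admissible with $M_\lambda$ independent of $\theta$ and $y$. By Lemmas \ref{bounds} and \ref{LS}, $\Psi$ has a fixed point. This is a trajectory of (\ref{INC}) with $A_\lambda$ in place of $A$.

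Now let $\lambda\to0$ and apply Lemma \ref{closed} to these trajectories. A subsequence converges uniformly to a solution $y$ of (\ref{P}) for $A$. Its forcing belongs to $\mathbb S(y)$ by Remark \ref{sel}, and the boundary conditions pass to the limit because $c_1,c_2$ are continuous. Thus $y$ is a trajectory of (\ref{INC}). The same limit argument with $A_j=A$ proves compactness.
\end{proof}

We turn to BFFDVI (\ref{BFFDVI}). Let $S$ be continuous, and monotone on $K$. Then $S+N_K$ is maximal monotone, where $N_K$ is the normal cone \cite[Example 12.48]{RW}. So is its inverse
\[
U(x)=\SOL(K,-x+S),\qquad x\in\R^m.
\]
We have $D(U)=\R^m$ if $K$ is compact, if $S$ is strongly monotone, or if $S$ satisfies the coercivity assumption (A$_6$) of \cite{W}. In these cases the interior condition in (i) below holds automatically.

\begin{theorem}\label{exist-VI}
Let $S$ be continuous, and monotone on $K$. Assume (H$_2$) for $G=[F]_\alpha$, and assume (H$_3$). Let $g\equiv B\in\R^{n\times m}$, and suppose that one of the following holds:
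\begin{enumerate}[(i)]
\item $Q(t,y)=-B^\top y$ and $B^\top\Omega\subset\inte D(U)$;
\item $Q(t,y)=-B^\top y+Q_0(t,y)$ with $Q_0$ bounded and continuous, and $S$ is strongly monotone on $K$.
\end{enumerate}
Then BFFDVI (\ref{BFFDVI}) has a solution, and its trajectories form a compact subset of $C(J,\R^n)$.
\end{theorem}

\begin{proof}
In both cases $B^\top\Omega\subset\inte D(U)$. Hence $A=BUB^\top$ is maximal monotone \cite[Theorem 12.43]{RW}, and $\Omega\subset\inte D(A)$. By Theorem \ref{main}, it suffices to identify the trajectories of (\ref{BFFDVI}) with those of a problem (\ref{INC}).

In case (i), take $G=[F]_\alpha$. A solution $(y,u)$ of (\ref{BFFDVI}) gives a trajectory of (\ref{INC}) with $w=Bu$. Conversely, let $y$ be a trajectory of (\ref{INC}) with reaction $w$. The mapping $(x,p)\mapsto\{u\in U(B^\top x):Bu=p\}$ has a closed graph. By the measurable selection theorem \cite[Chapter 14]{RW}, there is a measurable $u$ with $u\in U(B^\top y)$ and $Bu=w$ a.e. Fix $x_0\in\Omega$, and choose $r,M$ so that $U$ is bounded by $M$ on $\Ball(B^\top x_0,r)$. Inequality (\ref{interior}) for $U$ reads
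\begin{equation}\label{ubound}
r|u|\le\ip{Bu}{x-x_0}+M\big(|B^\top(x-x_0)|+r\big)\qquad\text{whenever }u\in U(B^\top x).
\end{equation}
Since $w\in L^1$ and $y$ is bounded, $u$ is integrable.

In case (ii), $U$ is single-valued and globally Lipschitz. So
\[
G(t,x)=[F_{(t,x)}]_\alpha+B\big(U(B^\top x-Q_0(t,x))-U(B^\top x)\big)
\]
satisfies (H$_2$), and with this $G$ the two problems have the same trajectories.
\end{proof}

\begin{remark}
Theorem \ref{main} also contains \cite[Theorem 3.1]{W}. Take $A=0$ and $G=[F]_\alpha+g\,\SOL(K,Q+S)$, which satisfies (H$_2$) by \cite[Remark 3.3]{W}.
\end{remark}

\section{Stability results}

As in \cite{W}, we perturb both the set and the mapping in the VI. Let $X$ be a metric space. For $\xi\in X$, let $\Sigma(\xi)\subset C(J,\R^n)$ be the set of trajectories of
\begin{equation}\label{PB}
\left\{
\begin{array}{l}
\Dq y(t)\in\left[F_{(t,y(t))}\right]_\alpha+Bu(t),\quad a.e.\;t\in J,\\[2pt]
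u(t)\in\SOL\big(\widehat K(\xi),-B^\top y(t)+\widehat S(\cdot,\xi)\big),\quad a.e.\;t\in J,\\[2pt]
y(0)=\int_0^Tc_1(s,y(s))\,ds,\quad y(T)=\int_0^Tc_2(s,y(s))\,ds.
\end{array}\right.
\end{equation}
Put $U_\xi(x)=\SOL(\widehat K(\xi),-x+\widehat S(\cdot,\xi))$, and fix $\xi^*\in X$. Throughout this section we assume (H$_2$) for $G=[F]_\alpha$, (H$_3$), and the following.
\begin{enumerate}
\item[(H$_5$)] $\widehat K$ is l.s.c., has a closed graph, and has nonempty convex values. The mapping $\widehat S:\R^m\times X\to\R^m$ is continuous, and $\widehat S(\cdot,\xi)$ is monotone on $\widehat K(\xi)$ for each $\xi$.
\item[(H$_6$)] $B^\top\Omega\subset\inte D(U_{\xi^*})$.
\end{enumerate}

\begin{lemma}\label{graph}
Let $\xi_j\to\xi^*$, $A_j=BU_{\xi_j}B^\top$ and $A=BU_{\xi^*}B^\top$. For large $j$ we have $B^\top\Omega\subset\inte D(U_{\xi_j})$, and $A_j$ is maximal monotone. Moreover, $A_j\to A$.
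\end{lemma}

\begin{proof}
Let $u\in U_{\xi^*}(x)$, so that $x=\widehat S(u,\xi^*)+\nu$ with $\nu\in N_{\widehat K(\xi^*)}(u)$. Let $u_j$ be the projection of $u+\nu$ onto $\widehat K(\xi_j)$. By (H$_5$), these converge to the projection of $u+\nu$ onto $\widehat K(\xi^*)$, which is $u$. Then $x_j=\widehat S(u_j,\xi_j)+u+\nu-u_j$ tends to $x$, and $u_j\in U_{\xi_j}(x_j)$. Thus $U_{\xi_j}\to U_{\xi^*}$. By Lemma \ref{locbd}, the operators $U_{\xi_j}$ are eventually bounded by one constant on a fixed neighbourhood of $B^\top\Omega$. This proves the first two assertions, and shows that (\ref{ubound}) holds for $U_{\xi_j}$ with fixed $r,M$.

Now let $p\in A(x)$. By maximality there are $x_j$ and $u_j\in U_{\xi_j}(B^\top x_j)$ with $x_j+Bu_j=x+p$. The resolvents of $A_j$ are nonexpansive and the sets $A_j(x_0)$ are uniformly bounded for $x_0\in\Omega$, so $\{x_j\}$ is bounded. By (\ref{ubound}), so is $\{u_j\}$. Let $(x',u')$ be a cluster point. Since $U_{\xi_j}\to U_{\xi^*}$, the pair $(B^\top x',u')$ is monotonically related to the graph of $U_{\xi^*}$, and hence belongs to it. Thus $x+p\in x'+A(x')$, which forces $x'=x$. Therefore $(x_j,Bu_j)\to(x,p)$.
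\end{proof}

\begin{theorem}\label{usc}
Under the assumptions of this section, $\Sigma(\xi)$ is nonempty and compact for all $\xi$ near $\xi^*$, and $\Sigma$ is u.s.c.\ at $\xi^*$.
\end{theorem}

\begin{proof}
The first assertion follows from Lemma \ref{graph} and Theorem \ref{exist-VI}. Let $\xi_j\to\xi^*$ and $y_j\in\Sigma(\xi_j)$. By Lemmas \ref{graph} and \ref{closed} and Remark \ref{sel}, a subsequence converges uniformly to a trajectory of (\ref{INC}) with $A=BU_{\xi^*}B^\top$. This trajectory belongs to $\Sigma(\xi^*)$ by the proof of Theorem \ref{exist-VI}. So $\{y_j\}$ cannot stay outside an open set that contains $\Sigma(\xi^*)$.
\end{proof}

For a scalar state we also obtain lower semicontinuity. The dimension $m$ of the VI is arbitrary.

\begin{theorem}\label{lsc}
In addition to the assumptions of this section, let $n=1$ and let $c_1,c_2$ be independent of $y$. Suppose that $x\mapsto[F_{(t,x)}]_\alpha$ is $L_F$-Lipschitz in the Hausdorff distance for every $t$, with
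\[
\rho=\frac{2L_FT^q}{\Gamma(q+1)}<1.
\]
Then $\Sigma$ is continuous at $\xi^*$. If $[F]_\alpha$ is single-valued, then $\Sigma(\xi^*)$ consists of one trajectory.
\end{theorem}

\begin{proof}
{\bf Step 1.} We prove a Lipschitz estimate for (\ref{P}) that does not depend on $A$.

Let $y_1,y_2$ solve (\ref{P}) with the same $A$, the same $a,b\in\inte D(A)$, and forcings $f_1,f_2$. Put $d=\|f_1-f_2\|$. Then $z=y_1-y_2$ satisfies
\[
z=ct+I^q(w+f_1-f_2),\qquad z(T)=0,\qquad wz\ge0\ \ a.e.,
\]
where $c$ and $w$ are the differences of the slopes and of the reactions. Suppose that $cT>d\,k_{q+1}(T)$. As $w$ is bounded near $0$, $z$ is positive for small $t>0$. Let $t_1\le T$ be its first positive zero. Then $w\ge0$ a.e.\ on $(0,t_1)$, and so $0=z(t_1)\ge ct_1-d\,k_{q+1}(t_1)>0$, a contradiction. By symmetry, $|c|T\le d\,k_{q+1}(T)$. By Lemma \ref{kato}(iii), $|z(t)|+d\,k_{q+1}(t)+|c|t$ is nondecreasing. Hence
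\begin{equation}\label{lip}
\|y_1-y_2\|\le\frac{2T^q}{\Gamma(q+1)}\,\|f_1-f_2\|.
\end{equation}
Together with Theorem \ref{main}, this shows that (\ref{P}) determines exactly one trajectory $Y_A(f)$. Since $\rho<1$, it also proves the last assertion of the theorem.

\medskip
{\bf Step 2.} We prove lower semicontinuity.

Let $\xi_j\to\xi^*$, and let $A_j,A$ be as in Lemma \ref{graph}. Take $y=Y_A(f)\in\Sigma(\xi^*)$, where $f\in\mathbb S(y)$. For $v\in C(J,\R)$, let $f^v(t)$ be the point of the interval $[F_{(t,v(t))}]_\alpha$ nearest to $f(t)$. Then $f^v$ is measurable, $f^y=f$, and $\|f^v-f^{\bar v}\|\le L_F\|v-\bar v\|$. By (\ref{lip}), the mapping $v\mapsto Y_{A_j}(f^v)$ is a $\rho$-contraction for large $j$. Its fixed point $y_j$ belongs to $\Sigma(\xi_j)$, and
\[
\|y_j-y\|\le(1-\rho)^{-1}\|Y_{A_j}(f)-Y_A(f)\|.
\]
The right side tends to zero by Lemma \ref{closed} and uniqueness. So $\Sigma$ is l.s.c.\ at $\xi^*$. It is u.s.c.\ there by Theorem \ref{usc}.
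\end{proof}

\begin{remark}
The number $\rho$ is the one in \cite[Theorem 3.1]{W}, and it involves none of $B$, $\widehat K$, $\widehat S$. When the whole system is a contraction, as in \cite[Section 4]{W}, lower semicontinuity falls under the known stability theory for set-valued contractions \cite{Lim}. Theorem \ref{lsc} and Theorem \ref{no-lsc} below concern a VI that is not small.
\end{remark}

\section{Examples and counterexamples}

\begin{example}
Let $K=[0,\infty)^m$ and $S\equiv d\in\R^m$. With $g=B$ and $Q=-B^\top y$, the first two lines of (\ref{BFFDVI}) become the rigid obstacle problem
\[
\Dq y\in[F_{(t,y)}]_\alpha+Bu,\qquad u\ge0,\quad B^\top y\le d,\quad\ip{u}{d-B^\top y}=0.
\]
Here $D(U)=\{x:x\le d\}$. Assume (H$_2$) and (H$_3$), with $B^\top x<d$ componentwise for $x\in\Omega$. By Theorem \ref{exist-VI}, there is a solution with an integrable reaction $u$, whatever the length of $J$. By Theorem \ref{usc}, the set of trajectories is u.s.c.\ in $d$. For $B\neq0$, both (A$_5$) and (A$_6$) of \cite{W} fail.
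\end{example}

All our counterexamples come from the next lemma. We identify $\C$ with $\R^2$, so that multiplication by a number with positive real part is strongly monotone.

\begin{lemma}\label{res}
Let $1<q<2$ and $T>0$. There is a smooth $\beta:J\to\C$, with $\re\beta>0$ on $J$ and $\im\beta(0)\ne0$, that has the following property. If $\beta_s=1-s+s\beta$ and $\zeta_s$ solves $\zeta_s=t+I^q(\beta_s\zeta_s)$, then
\[
\zeta_1(T)=0,\qquad\zeta_s(T)\ne0\quad\text{for }0\le s<1.
\]
\end{lemma}

\begin{proof}
Let $\varrho\ge0$ be bounded and measurable on $J$, and let $\lambda\in\C$. The solution of $\zeta=t+\lambda I^q(\varrho\zeta)$ satisfies
\[
\zeta(T)=\sum_{j\ge0}a_j\lambda^j,\qquad a_0=T,\qquad0\le a_j\le\frac{\|\varrho\|^jT^{1+jq}}{\Gamma(2+jq)}.
\]
Here $a_j$ is obtained by applying $v\mapsto I^q(\varrho v)$ to the function $t$ a total of $j$ times and evaluating at $T$. This entire function of $\lambda$ has real coefficients and order at most $1/q<1$.

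Suppose that it has no zero with $\re\lambda>0$. We apply Hadamard's factorization theorem and group conjugate zeros. The function then equals $T\prod_i(1+p_i\lambda+r_i\lambda^2)$, with summable $p_i,r_i\ge0$. Hence
\[
\frac{a_3}T=\sum_{i\ne j}p_ir_j+\sum_{i<j<l}p_ip_jp_l\le\Big(\sum_ip_i\Big)\Big(\sum_ir_i+\sum_{i<j}p_ip_j\Big)=\frac{a_1a_2}{T^2}.
\]
This is the Routh--Hurwitz inequality $a_0a_3\le a_1a_2$.

For $\varrho=\mathbf 1_{[0,\delta]}$ and $j\ge1$, however,
\[
a_j=\int_0^\delta k_q(T-t)\,k_{2+(j-1)q}(t)\,dt\sim\frac{k_q(T)\,\delta^{2+(j-1)q}}{\Gamma(3+(j-1)q)}\qquad(\delta\to0).
\]
So $a_1a_2/(a_0a_3)$ is of order $\delta^{2-q}$, and $a_0a_3>a_1a_2$ for small $\delta$. Approximate this $\varrho$, boundedly and a.e., by smooth positive functions. The strict inequality persists by dominated convergence. We obtain a smooth $\varrho>0$ and a zero $\lambda$ with $\re\lambda>0$. This zero is not real, because $a_0>0$ and all $a_j\ge0$.

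Finally, consider the coefficients $1-s+s\lambda\varrho$ for $s\in[0,1]$. The corresponding value $\zeta(T)$ is continuous in $s$, positive at $s=0$, and zero at $s=1$. Let $s_0$ be its first zero, and put $\beta=1-s_0+s_0\lambda\varrho$.
\end{proof}

\begin{remark}\label{rem-weight}
The function $\zeta_1$ vanishes at both ends of $J$, and $\ip{-\Dq\zeta_1}{\zeta_1}=-(\re\beta)|\zeta_1|^2$ pointwise. So $-\Dq$ with Dirichlet conditions is not monotone in $L^2(J,\R^2)$ for any positive weight. Also, the problem $\Dq z=\beta(t)z$, $z(0)=0$, $z(T)=1$ has no solution. Hence the operator $A$ in Theorem \ref{main} cannot be allowed to depend on $t$, even if it is linear, strongly monotone and smooth in $t$.
\end{remark}

We record some consequences of Lemma \ref{res}. Extend $\beta$ to a smooth function on $\R$ that is constant outside a compact set and satisfies $\re\beta\ge m_0$, where $0<m_0\le1$. Then $\re\beta_s\ge m_0$ for $s\in[0,1]$. Let $P_s$ solve the adjoint equation
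\[
P_s(t)=k_q(T-t)+\int_t^Tk_q(t'-t)\beta_s(t')P_s(t')\,dt'.
\]
Both $\zeta_s$ and $P_s$ depend continuously on $s$ in $C(J,\C)$. Let $E$ be a complex Hilbert space, $c\in E$ and $h\in L^\infty(J,E)$. If $z=ct+I^q(\beta_sz+h)$, then
\begin{equation}\label{voc}
\|z-\zeta_sc\|\le C\|h\|,\qquad z(T)=\zeta_s(T)c+\int_0^TP_s\,h\,dt,
\end{equation}
with $C$ independent of $s$. Indeed, $v=z-\zeta_sc$ solves $v=I^q(\beta_sv+h)$, and the Neumann series gives the estimate. For the identity, multiply the adjoint equation by $\beta_sv+h$ and integrate. This gives $\int P_s(\beta_sv+h)=v(T)+\int P_s\beta_sv$.

The function $\widetilde P(t)=P_1(T-t)$ satisfies $\widetilde P=I^q\big(\delta_0+\beta(T-\cdot)\widetilde P\big)$ and $\widetilde P(0)=0$, where $\delta_0$ is the Dirac mass. Lemma \ref{kato}(i) with $\Phi=|\cdot|^2$ shows that $|\widetilde P|$ is nondecreasing. As $\widetilde P(t)=k_q(t)+O(t^q)$, we conclude that $P_1(0)\ne0$.

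Next, $\zeta_1(t)=t+\beta(0)k_{q+2}(t)+o(t^{q+1})$ as $t\to0$. So the argument of $\zeta_1(t)$ tends to zero and is nonzero for small $t>0$. We can therefore choose small $0<t_1<t_2<T$ such that $\zeta_1(t_1)$ and $\zeta_1(t_2)$ are linearly independent over $\R$, while $\zeta_1\ne0$ and $\re\big(P_1\overline{P_1(0)}\big)>0$ on $[t_1,t_2]$. Let $\psi$ be $\overline{P_1(0)}$ times a smooth function on $\R$ that is positive on $(t_1,t_2)$ and zero elsewhere. Then $\re(P_1\psi)\ge0$ on $J$. For $c\in\C\setminus\{0\}$, the function $\im(\zeta_1c)$ does not vanish identically on $(t_1,t_2)$. By compactness of the unit circle, there is $\gamma>0$ such that
\begin{equation}\label{psi}
\int_0^T\re(P_1\psi)\big(|\im(\zeta_1c)|+\xi\big)\,dt\ge\gamma(|c|+\xi),\qquad\forall\,c\in\C,\ \xi\ge0.
\end{equation}

\begin{theorem}\label{no-lsc}
Let $1<q<2$, $T>0$ and $n\ge2$. There is a problem (\ref{PB}) with $X=[0,1]$, prescribed boundary values and $F$ independent of $y$, for which $\Sigma$ is not l.s.c. It satisfies the assumptions of Section 4 at every parameter. The set $\widehat K$ is a fixed ball, and $\widehat S$ is Lipschitz, and strongly monotone in $u$ uniformly in $\xi$. The level sets $[F]_\alpha$ may be taken to be balls of small positive radius, or points. In the latter case, $\Sigma(0)$ contains at least two trajectories.
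\end{theorem}

\begin{proof}
We give the construction for $n=m=2$ and $B=I$. For $n>2$, add coordinates with zero rows in $B$ and zero boundary values, and centre the forcing at zero in them. These coordinates are bounded by a constant times the radius $\eta$ below, so the argument is unchanged.

\medskip
{\bf Step 1.} We construct the data.

Let $0<\varepsilon<1$, and let $\chi$ be the projection of $\R$ onto $[-\varepsilon,\varepsilon]$. For $y=y_1+iy_2$ and $\xi\in[0,1]$, put
\[
A^\xi(y)=\int_0^{y_1}\beta(t)\,dt+i\beta(y_1)\chi(y_2)+i\Lambda\big(y_2-\chi(y_2)\big)+\varepsilon\psi(y_1)\big(|\chi(y_2)|+\xi\big).
\]
This mapping is Lipschitz in $(y,\xi)$. Up to an error $O(\varepsilon)|v|$, its derivative in the direction $v=v_1+iv_2$ equals $\beta(y_1)v$ for a.e.\ $y$ with $|y_2|<\varepsilon$, and equals $\beta(y_1)v_1+i\Lambda v_2$ for $|y_2|>\varepsilon$. Choose $\Lambda$ so large that
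\[
(\re\beta)v_1^2+(\im\beta)v_1v_2+\Lambda v_2^2\ge\frac{m_0}2|v|^2.
\]
For small $\varepsilon$, $A^\xi$ is then strongly monotone uniformly in $\xi$. Its inverse $\widehat S(\cdot,\xi)$ is Lipschitz in $(u,\xi)$ and uniformly strongly monotone.

Let $y^0(t)=t$, and let $\mathcal N$ be the closed ball of radius $\varepsilon^2$ about $y^0$ in $C(J,\C)$. Choose a ball $\widehat K$ that contains $A^\xi(y(t))$ for all $y\in\mathcal N$, $t\in J$ and $\xi\in[0,1]$. For $y\in\mathcal N$, the unique solution of the VI in (\ref{PB}) is $u=A^\xi(y)$. Finally, for $\eta\ge0$, take
\[
[F_{(t,y)}]_\alpha=\Ball\Big(-\int_0^t\beta(t')\,dt',\ \eta\Big),\qquad y(0)=0,\qquad y(T)=T.
\]
Then $y^0\in\Sigma(0)$.

\medskip
{\bf Step 2.} We estimate the trajectories in $\mathcal N$.

Let $y^0+z\in\Sigma(\xi)\cap\mathcal N$, and put $\Delta=\|z\|+\xi$. In this step $C$ does not depend on $\varepsilon,\eta,\xi,z$. Expanding $A^\xi(t+z)$ and using $\|z\|\le\varepsilon^2$, we get $z=ct+I^q(\beta z+h)$, where
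\[
h=\varepsilon\psi\,(|\im z|+\xi)+h_0,\qquad\|h_0\|\le C\|z\|\Delta+\eta\le C\varepsilon^2\Delta+\eta.
\]
By (\ref{voc}), $\|z-\zeta_1c\|\le C(\varepsilon\Delta+\eta)$. Since $z(T)=\zeta_1(T)=0$, (\ref{voc}) and (\ref{psi}) give
\[
0=\re\int_0^TP_1h\,dt\ge\varepsilon\gamma(|c|+\xi)-C\varepsilon^2\Delta-C\eta.
\]
Therefore
\[
\Delta\le C(|c|+\xi)+C(\varepsilon\Delta+\eta)\le C'(\varepsilon\Delta+\eta/\varepsilon),
\]
with $C'$ also independent of $\varepsilon,\eta,\xi,z$. Fix $\varepsilon$ so small that $C'\varepsilon\le1/2$. Then $\Delta\le2C'\eta/\varepsilon$. Now fix any $\eta\ge0$ with $2C'\eta/\varepsilon\le\varepsilon^2/2$.

\medskip
{\bf Step 3.} We conclude.

The set of $\xi$ for which $\Sigma(\xi)$ meets $\mathcal N$ contains $0$, and it is closed by Theorem \ref{usc}. Let $\xi^*$ be its maximum. By Step 2, $\xi^*<1$ and $\Sigma(\xi^*)$ meets the interior of $\mathcal N$. For $\xi>\xi^*$, the set $\Sigma(\xi)$ is disjoint from $\mathcal N$. So $\Sigma$ is not l.s.c.\ at $\xi^*$.

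If $\eta=0$, then $\xi^*=0$. By Theorem \ref{usc}, all the sets $\Sigma(\xi)$ are nonempty and $\Sigma$ is u.s.c.\ at $0$. Hence $\Sigma(0)$ is not contained in the interior of $\mathcal N$, and it contains a trajectory other than $y^0$.
\end{proof}

The last theorem shows that the finite dimension in Theorem \ref{main} is necessary. We use the theorem of Benyamini and Sternfeld \cite{BS}: in every infinite-dimensional normed space there is a Lipschitz retraction of the closed unit ball onto the unit sphere.

\begin{theorem}\label{no-exist}
Let $1<q<2$ and $T>0$, and let $H$ be an infinite-dimensional real Hilbert space. There are a globally Lipschitz, strongly monotone mapping $A:H\to H$ and a point $b\in H$ such that the problem
\[
\Dq y=A(y),\qquad y(0)=0,\qquad y(T)=b
\]
has no solution.
\end{theorem}

\begin{proof}
Write $H=\R\oplus E$. Since $E$ is infinite-dimensional, it can be given the structure of a complex Hilbert space with the same norm. Extend a Lipschitz retraction of its unit ball onto its unit sphere by the identity outside the ball, and write the extension as $x\mapsto x+W(x)$. Then $W:E\to E$ is Lipschitz, $|W|\le2$, $W(x)=0$ for $|x|\ge1$, and
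\begin{equation}\label{retr}
|x+W(x)|\ge1,\qquad\forall\,x\in E.
\end{equation}

{\bf Step 1.} We construct a time-dependent problem in $E$ that has no solution.

Let $d_s=\int_0^TP_s\psi\,dt$. By (\ref{psi}), $d_1\ne0$. For $s<1$ close to $1$, both $|d_s|$ and $\min_{[t_1,t_2]}|\zeta_s|$ are bounded away from zero. For such $s$, put
\[
\varepsilon_s=\frac{\zeta_s(T)}{d_s},\qquad h_s(t,z)=\varepsilon_s\psi(t)\,W\Big(\frac z{\zeta_s(t)}\Big)\quad\text{for }t\in[t_1,t_2],
\]
and put $h_s(t,z)=0$ for other $t$. Note that $\varepsilon_s\ne0$, and that $\varepsilon_s\to0$ as $s\to1$. Suppose that
\begin{equation}\label{inner}
z=ct+I^q\big(\beta_sz+h_s(\cdot,z)\big).
\end{equation}
By (\ref{voc}), $|z/\zeta_s-c|\le C|\varepsilon_s|$ on $[t_1,t_2]$. Since $W$ is Lipschitz, (\ref{voc}) then gives
\[
\big|z(T)-\zeta_s(T)\big(c+W(c)\big)\big|\le C|\varepsilon_s|^2,
\]
with $C$ independent of $c$ and $s$. By (\ref{retr}), $|z(T)|\ge|\varepsilon_s|\,(|d_s|-C|\varepsilon_s|)$.

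Fix $s=s_*<1$ so close to $1$ that this lower bound is positive and $h=h_{s_*}$ is $(m_0/4)$-Lipschitz in $z$. Then no solution of (\ref{inner}) vanishes at $T$. The mapping $h$ is bounded, Lipschitz in $(t,z)$, and zero for large $|z|$.

\medskip
{\bf Step 2.} We remove the dependence on $t$ for large $|z|$.

On $[0,s_*]$, $|\zeta_s(T)|$ is bounded away from zero. By (\ref{voc}), there is $C_1$ such that, for all $s\in[0,s_*]$,
\begin{equation}\label{inv}
\Dq z=\beta_sz+f,\quad z(0)=z(T)=0\qquad\Longrightarrow\qquad\|z\|\le C_1\|f\|.
\end{equation}
Put $\ell=\|\beta-1\|$ and $r_1=1+2C_1\sup|h|$. Choose $\eta>0$ with $\eta\ell\le m_0/4$ and $C_1\eta\ell\le1/2$. Define $\vartheta(r)=s_*$ for $0\le r\le r_1$ and $\vartheta(r)=(s_*-\eta\log(r/r_1))_+$ for $r>r_1$. Since $r\log(r'/r)\le r'-r$, we have
\begin{equation}\label{slow}
r\,|\beta_{\vartheta(r)}(t)-\beta_{\vartheta(r')}(t)|\le\eta\ell\,(r'-r),\qquad0\le r\le r',\ t\in J.
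\end{equation}
Set
\[
V(t,z)=\beta_{\vartheta(|z|)}(t)\,z+h(t,z).
\]
If $|z|\le|z'|$, then (\ref{slow}) gives
\[
\big|V(t,z')-V(t,z)-\beta_{\vartheta(|z'|)}(t)(z'-z)\big|\le\frac{m_0}2|z'-z|.
\]
So $V(t,\cdot)$ is Lipschitz uniformly in $t$, and strongly monotone with constant $m_0/2$. Moreover, $V(t,z)=z$ for large $|z|$. Hence there is $L$ with $|V(t,z)-V(t',z)|\le L|t-t'|$ for all $z\in E$.

We claim that the problem
\begin{equation}\label{outer}
\Dq z=V(t,z),\qquad z(0)=z(T)=0
\end{equation}
has no solution. Suppose that $z$ is one, and put $r=\|z\|$. By (\ref{slow}), $|V(t,z(t))-\beta_{\vartheta(r)}(t)z(t)|\le\eta\ell r+\sup|h|$. Then (\ref{inv}) gives $r\le r/2+C_1\sup|h|$, and so $r\le r_1$. Thus $z$ solves (\ref{inner}) with $s=s_*$ and vanishes at $T$, which contradicts Step 1.

\medskip
{\bf Step 3.} We replace time by a state variable.

The function $\zeta_0$ solves $\zeta_0=t+I^q\zeta_0$, so it is real and $\zeta_0'\ge1$. Let $\Theta:\R\to J$ be its inverse, extended continuously by constants outside $[0,\zeta_0(T)]$. Then $\Theta$ is $1$-Lipschitz. For $N>0$, define
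\[
A(x,z)=\big(x,\ V(\Theta(x/N),z)\big),\qquad b=\big(N\zeta_0(T),0\big).
\]
The mapping $A$ is globally Lipschitz on $\R\oplus E$, and
\[
\ip{A(x,z)-A(x',z')}{(x-x',z-z')}\ge|x-x'|^2+\frac{m_0}2|z-z'|^2-\frac LN|x-x'||z-z'|.
\]
So $A$ is strongly monotone for large $N$. Suppose that $y=(x,z)$ solves the problem in the theorem. Then $x=ct+I^qx$ for some $c\in\R$, so $x=c\zeta_0$, and the condition at $T$ gives $c=N$. Hence $\Theta(x(t)/N)=t$, and $z$ solves (\ref{outer}). This contradicts Step 2.
\end{proof}

\section{Conclusions}

For Caputo boundary value problems of order $1<q<2$ in $\R^n$, a time-independent maximal monotone constraint force needs no growth or smallness condition, provided the remaining forcing is bounded and the boundary values stay in a compact convex subset of the interior of its domain. This gives existence and upper semicontinuity for BFFDVI (\ref{BFFDVI}) with the coupling $g=B$, $Q=-B^\top y$, on intervals of any length. In contrast with order two, the general statements depend on the dimension. For prescribed forcing and boundary values, uniqueness and lower semicontinuity always hold in dimension one and can fail from dimension two on. Existence can fail in every infinite-dimensional Hilbert space. We have not treated boundary values on the boundary of $D(A)$, and we do not know whether the operator in Theorem \ref{no-exist} can be the gradient of a convex function.

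\end{document}
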